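\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Limit Law for the Product of Two Indefinite Hermitian Matrices in Random Position}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ and $B$ be large Hermitian matrices of bounded norm, both allowed to be indefinite, whose spectral distributions tend to laws $\mu$ and $\nu$ that are not point masses. Let $U$ be Haar distributed and real $(\beta=1)$, complex $(\beta=2)$ or quaternionic $(\beta=4)$. We prove that the eigenvalue distribution of $AUBU^{*}$ converges. We compute the limit whenever the largest atoms of $\mu$ and $\nu$ have total mass less than one. Off the real axis it is a rotation invariant measure restricted to a region cut out by spherical triangle inequalities. On the real axis, away from zero, it has an explicit density, which counts eigenvalues that are exactly real. If moreover $\beta=2$, the supports of $\mu$ and $\nu$ avoid zero, and $A$ and $B$ have no outliers, then the product has no outliers and we obtain the limit of its condition number.
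\end{abstract}

\section*{Problem Statement}

Let $A$ and $B$ be real diagonal $n\times n$ matrices of bounded norm whose eigenvalue distributions tend weakly to $\mu$ and $\nu$ as $n\to\infty$. Let $U$ be Haar distributed on $O(n)$ $(\beta=1)$, on $U(n)$ $(\beta=2)$, or on $Sp(n/2)\subset U(n)$ $(\beta=4)$. In the last case diagonal matrices are taken to be self-dual, so their entries come in equal pairs. Where are the eigenvalues of $AUBU^{*}$ when $n$ is large? How many are real, and what is the condition number $\sigma=|\lambda|_{\max}/|\lambda|_{\min}$?

Movassagh and Edelman \cite{ME} found the law of $\sigma$ for a $2\times2$ Wishart matrix times an indefinite matrix. There one factor is positive and the spectrum is real. That situation has exact formulas for $\beta=2$ \cite{FIL,Kie}, and for large $n$ it is governed by free multiplicative convolution \cite{V87,V91}. When both factors are indefinite, eigenvalues leave the real axis and moments no longer determine their distribution.

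The candidate for the limit is a Brown measure. Let $a,b$ be free self-adjoint operators with laws $\mu,\nu$ under a trace $\tau$, and put
\[
L(z)=\tau\log|z-ab|,\qquad\Lambda=\frac{1}{2\pi}\nabla^{2}L .
\]
The measure $\Lambda$ is known when $\mu$ and $\nu$ are both symmetric, since $ab$ is then $R$-diagonal \cite{HL}. Examples of a related kind are in \cite{BL}, and a numerical scheme is in \cite{BSS}. In physics there is a quaternionic formalism \cite{JN,BJN} and a diagrammatic solution for a Gaussian matrix times a signature matrix \cite{FR}. Convergence to a Brown measure is a separate question. It has been proved for bi-invariant matrices \cite{GKZ} and for polynomials in matrices with independent entries \cite{CGH,Han}. We know of neither a convergence theorem nor a formula for general $\mu$ and $\nu$.

\begin{theorem}\label{T1}
If neither $\mu$ nor $\nu$ is a point mass, then for $\beta=1,2,4$ the eigenvalue distribution of $AUBU^{*}$ tends to $\Lambda$ weakly in probability.
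\end{theorem}

Let $G_{\mu}(\omega)=\int(\omega-t)^{-1}d\mu(t)$. Voiculescu's multiplication rule can be written as
\begin{equation}
\omega_{1}G_{\mu}(\omega_{1})=s=\omega_{2}G_{\nu}(\omega_{2}),\qquad z=\frac{s-1}{s}\,\omega_{1}\omega_{2}.\label{rule}
\end{equation}
We use it once with $s$ real and once with $z$ real. The two uniqueness statements that follow are proved below.

For $0<s<1$ the equation $\omega G_{\mu}(\omega)=s$ has at most one solution $\omega_{\mu}(s)$ in the upper half-plane. Call its argument $\phi_{\mu}(s)$. Let $I$ be the set of $s$ for which $\omega_{\mu}(s)$ and $\omega_{\nu}(s)$ both exist, and define
\begin{gather*}
r(s)=\frac{1-s}{s}\,|\omega_{\mu}(s)\,\omega_{\nu}(s)|,\\
\mathcal{D}=\bigl\{(s,\theta)\in I\times(-\pi,\pi):\ \cos(\phi_{\mu}+\phi_{\nu})<-\cos\theta<\cos(\phi_{\mu}-\phi_{\nu})\bigr\}.
\end{gather*}
For real $z=t\ne0$, Eq.~(\ref{rule}) has at most one solution with $\omega_{1}\notin\R$ and $\Im\omega_{2}>0$. Put $\rho(t)=|\Im s|/(\pi|t|)$ if there is one, and $\rho(t)=0$ otherwise.

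\begin{theorem}\label{T2}
Suppose that
\begin{equation}
\mu(\{t\})+\nu(\{t'\})<1\quad\mbox{for all }t,t'\in\R.\label{H}
\end{equation}
Then $\Lambda$ is the sum of three measures:
\begin{enumerate}
\item the image of $ds\,d\theta/2\pi$ on $\mathcal{D}$ under $(s,\theta)\mapsto r(s)e^{i\theta}$;
\item the measure $\rho(t)\,dt$ on the real axis;
\item an atom of mass $\max(\mu(\{0\}),\nu(\{0\}))$ at the origin.
\end{enumerate}
For $\beta=1,2,4$ and each compact interval $J\subset\R\setminus\{0\}$, the fraction of the eigenvalues of $AUBU^{*}$ that are exactly real and lie in $J$ tends to $\int_{J}\rho$ in probability.
\end{theorem}

\begin{theorem}\label{T3}
Suppose that (\ref{H}) holds, that $\beta=2$, and that $0\notin\supp\mu\cup\supp\nu$. Suppose that all entries of $A$ and $B$ lie within $o(1)$ of $\supp\mu$ and $\supp\nu$ respectively. Then, in probability, the spectrum of $AUBU^{*}$ tends to $\supp\Lambda$ in Hausdorff distance, and
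\[
\sigma\longrightarrow\frac{\max\{|z|:z\in\supp\Lambda\}}{\min\{|z|:z\in\supp\Lambda\}}.
\]
\end{theorem}

No smoothness of $\mu$ or $\nu$ is assumed. The proofs express the gradient of $L$ through the fixed point of a nonexpanding map of hyperbolic three-space. Non-real eigenvalues occur where this point lies in the interior, and there Eq.~(\ref{rule}) holds with quaternions $\omega_{1},\omega_{2}$.

\section*{A Map of Hyperbolic Space}

Let $\HH=\{w+hj:w\in\C,\ h>0\}$, a set of quaternions, with height function $h$ and hyperbolic metric $|dx|/h$. Its boundary is $\hat\C=\C\cup\{\infty\}$. The mirror image of $x=w+hj$ is $x^{*}=ixi^{-1}=w-hj$. We write $[q]_{\C}$ for the component of a quaternion $q$ in $\C$.

In this section $\nu$ and $\nu'$ are any probability measures on $\hat\C$ that are not point masses. Define $T=T_{\nu}$ by
\begin{equation}
\bigl(x-(Tx)^{*}\bigr)^{-1}=g:=\int(x-\zeta)^{-1}d\nu(\zeta),\qquad x\in\HH,\label{T}
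\end{equation}
where $(x-\infty)^{-1}=0$. This is a form of the iteration used to compute conformal barycenters \cite{AY}.

\begin{lemma}\label{L1}
$T_{\nu}$ maps $\HH$ to itself and does not increase hyperbolic distance. For every M\"obius map $\gamma$ we have $T_{\gamma\nu}\circ\gamma=\gamma\circ T_{\nu}$.
\end{lemma}

\begin{proof}
Put $u=(x-\zeta)^{-1}$, whose $j$-component is $-h(x)|u|^{2}$. Taking $j$-components in $(Tx)^{*}=x-g^{-1}$ gives
\begin{equation}
\frac{h(Tx)}{h(x)}=\frac{\int|u|^{2}d\nu}{|g|^{2}}-1=\frac{\int|u-g|^{2}d\nu}{|g|^{2}}>0.\label{height}
\end{equation}
Differentiating gives $d(Tx)^{*}=-g^{-1}\bigl(\int(u-g)\,dx\,(u-g)\,d\nu\bigr)g^{-1}$. Hence $|d(Tx)|/h(Tx)\le|dx|/h(x)$.

Eq.~(\ref{T}) can be written with $v/|v|^{2}$ in place of each inverse $v^{-1}$, so it is covariant under similarities. For $\gamma_{p}(v)=(p-v)^{-1}$ with $p\in\C$ we have
\begin{equation}
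(\gamma_{p}x-\gamma_{p}v)^{-1}=(p-x)(x-v)^{-1}(p-x)+(p-x).\label{cov}
\end{equation}
This is affine in $(x-v)^{-1}$, so (\ref{T}) is covariant under $\gamma_{p}$ too. These maps generate the M\"obius group.
\end{proof}

We call $\nu,\nu'$ \emph{separated} if $\nu(\{w\})+\nu'(\{w\})<1$ for all $w\in\hat\C$. The next lemma adapts the idea of Belinschi's bound on free convolution densities \cite{Bel}.

\begin{lemma}\label{L2}
Let $\nu_{k}\to\nu$ and $\nu'_{k}\to\nu'$ weakly, with $\nu,\nu'$ separated. Suppose that $x_k,y_k\in\HH$ satisfy $h(T_{\nu_{k}}x_{k})\le h(y_{k})$ and $h(T_{\nu'_{k}}y_{k})\le h(x_{k})$. Then $x_{k}$, $y_{k}$, $T_{\nu_{k}}x_{k}$ and $T_{\nu'_{k}}y_{k}$ cannot all tend to the same point $w\in\C$.
\end{lemma}

\begin{proof}
Suppose they do, and let $D$ be the closed disc of radius $\delta$ about $w$. The quantity $g_{k}$ of (\ref{T}) tends to infinity. By Cauchy--Schwarz on $D$ and (\ref{height}),
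\[
|g_{k}|\le\frac{2}{\delta}+|g_{k}|\left(\nu_{k}(D)\,\frac{h(x_{k})+h(y_{k})}{h(x_{k})}\right)^{1/2}.
\]
So $\nu_{k}(D)\ge(1-o(1))\,h(x_{k})/(h(x_{k})+h(y_{k}))$. Adding the corresponding bound for $\nu'_{k}$ gives $\nu(D)+\nu'(D)\ge1$ for every $\delta$, a contradiction.
\end{proof}

We now define fixed points that may lie on the boundary, in the manner of Denjoy and Wolff; see \cite{Bea} for contractions and \cite{BB} for their use in free probability. The function $d_{x}(u)=\dist(x,u)-\dist(x,j)$ extends continuously to $x\in\overline{\HH}=\HH\cup\hat\C$. For $x\in\C$ it equals $\log(|u-x|^{2}/h(u))$ plus a constant. Given nonexpanding maps $T,T'$ of $\HH$, call $(x,y)\in\overline{\HH}\times\overline{\HH}$ a \emph{stable pair} if, for some real $k$,
\begin{equation}
d_{y}\circ T\le d_{x}+k,\qquad d_{x}\circ T'\le d_{y}-k.\label{stable}
\end{equation}

\begin{lemma}\label{L3}
(a) A pair with a point in $\HH$ is stable exactly when both points are in $\HH$, $y=Tx$ and $x=T'y$. If the maps converge pointwise, limits of stable pairs are stable.

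(b) If $(x,y)$ and $(\tilde x,\tilde y)$ are stable and $x\ne\tilde x$, then $T'T$ fixes every point of the geodesic between $x$ and $\tilde x$.

(c) Let $T=T_{\nu}$ and $T'=T_{\nu'}$ with $\nu,\nu'$ separated, and let $(x,y)$ be a stable pair in $\hat\C$. Then $x\ne y$, and $x$ determines $y$. Every M\"obius map $\psi$ with $\psi(y)=0$ and $\psi(x)=\infty$ satisfies
\begin{equation}
\int\psi\,d\nu=0=\int\frac{1}{\psi}\,d\nu',\qquad\int|\psi|^{2}d\nu\int\frac{1}{|\psi|^{2}}\,d\nu'\le1,\label{psi}
\end{equation}
all four integrals being absolutely convergent.
\end{lemma}

\begin{proof}
(a) The function $d_{x}$ is bounded below exactly when $x\in\HH$, so $x$ and $y$ are both interior or both on the boundary. For interior points, (\ref{stable}) evaluated at $x$ and $y$ gives $\dist(y,Tx)+\dist(x,T'y)\le0$. The converse holds because the maps are nonexpanding. Evaluating (\ref{stable}) at $j$ bounds $k$, so we may pass to limits.

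(b) We have $d_{x}\circ T'T\le d_{x}$, and likewise for $\tilde x$. For $u$ on the geodesic, the balls or horoballs $\{d_{x}\le d_{x}(u)\}$ and $\{d_{\tilde x}\le d_{\tilde x}(u)\}$ meet only at $u$. Both contain $T'Tu$.

(c) By covariance we may take $x,y$ finite. For some $\kappa>0$, (\ref{stable}) reads
\[
\frac{|Tu-y|^{2}}{h(Tu)}\le\kappa\frac{|u-x|^{2}}{h(u)},\qquad\frac{|T'v-x|^{2}}{h(T'v)}\le\frac{1}{\kappa}\frac{|v-y|^{2}}{h(v)}.
\]
Take $u=x+\epsilon j$ and $v=y+\kappa\epsilon j$. Then $h(Tu)\le|Tu-y|\le\kappa\epsilon$ and $h(T'v)\le|T'v-x|\le\epsilon$. So $y=\lim_{\epsilon\to0}Tu$, and Lemma~\ref{L2} gives $x\ne y$. Eq.~(\ref{height}) and monotone convergence give $|x-y|^{2}\int|x-\zeta|^{-2}d\nu\le1+\kappa$. Dominated convergence in (\ref{T}) then gives $\int(x-\zeta)^{-1}d\nu=(x-y)^{-1}$. Thus $\psi=(\zeta-y)/(\zeta-x)$ has mean zero and second moment at most $\kappa$ under $\nu$. In the same way $1/\psi$ has mean zero and second moment at most $1/\kappa$ under $\nu'$.
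\end{proof}

The quantity we shall need from a pair is
\[
S(x,y)=x(x-y^{*})^{-1}.
\]
It is continuous on the set $x\ne y^{*}$, with $S(\infty,y)=1$ and $S(x,\infty)=0$. For separated measures this set contains every stable pair.

\section*{Convergence of the Eigenvalue Distribution}

We first study a difference. Let $M=\mathrm{diag}(M_{l})$ and $N=\mathrm{diag}(N_{l})$ be complex, of bounded norm, with eigenvalue distributions $\nu'_{n}\to\nu'$ and $\nu_{n}\to\nu$. Assume that $\nu,\nu'$ are separated. Put $N'=UNU^{*}$ and $X=M-N'$. The matrices $M$ and $N'$ are asymptotically $*$-free for all three groups \cite{V91,CS}. Call the limiting operator $X_{\infty}$.

We represent $w+hj$ by the $2\times2$ matrix with rows $(w,h)$ and $(-h,\bar w)$, and write $\hat X=\mathrm{diag}(X,X^{*})$. For $0<\eta\le1$ let
\[
\GG=(\hat X+\eta j)^{-1}=\left[\begin{array}{cc}X^{*}P&-\eta Q\\ \eta P&XQ\end{array}\right],\qquad P=(XX^{*}+\eta^{2})^{-1},\quad Q=(X^{*}X+\eta^{2})^{-1}.
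\]
Let $g_{l}$ be the expectation of the $2\times2$ matrix formed by the $(l,l)$ entries of the four blocks, and let $g=n^{-1}\sum g_{l}$. Since $X^{T}$ has the law of $X$, we have $\E P_{ll}=\E Q_{ll}$. So $g_{l}\in\C+\R j$, with $j$-component $-\eta\E P_{ll}$. Also $|g_{l}|^{2}\le\E\|\GG(e_{l},0)\|^{2}=\E P_{ll}$. Therefore
\begin{equation}
h(g_{l}^{-1})\ge\eta,\qquad c\eta\le|g_{l}|,|g|\le1/\eta.\label{apriori}
\end{equation}
Here and below $c,C$ are positive constants independent of $n$ and $\eta$.

\begin{lemma}\label{L4}
For large $n$ and $n^{-c}\le\eta\le1$ there are $x,y\in\HH$, of height at least $\eta$ and modulus at most $C/\eta$, such that up to errors $O(n^{-1}\eta^{-C})$
\begin{equation}
g_{l}=(M_{l}-y^{*})^{-1},\qquad y=T_{\nu_{n}}x+\eta j,\qquad x=T_{\nu'_{n}}y+\eta j.\label{approx}
\end{equation}
In the same range $n^{-1}\E\tr\eta Q\le C$.
\end{lemma}

\begin{proof}
The first part is a Schwinger--Dyson argument, as in \cite{GKZ,Kar}. Let $\tau_{n}$ be the normalized trace applied to each of the four blocks. Haar invariance gives $\E\,\GG[K,\hat N']\GG=0$ for every $K$ in the complexified Lie algebra, acting as $K\oplus K$. For $\beta=2$, take the matrix unit $K=E_{kl}$, multiply on the left by $E_{lk}$, and sum over $k,l$. This gives
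\[
\E\bigl[\tau_{n}(\GG)\hat N'\GG\bigr]=\E\bigl[\tau_{n}(\GG\hat N')\GG\bigr].
\]
For $\beta=1,4$ take $K=E_{kl}-E_{kl}^{\sharp}$, where $\sharp$ is the transpose or the symplectic dual. The extra terms contain a blockwise transpose or dual in place of $n\tau_{n}$. So the identity holds up to $O(n^{-1}\eta^{-2})$ in norm.

On $SO(n)$, $U(n)$ and $Sp(n/2)$, a function with Hilbert--Schmidt Lipschitz constant $\ell$ has variance at most $C\ell^{2}/n$ \cite{Mec}. Replacing $O(n)$ by $SO(n)$ does not change the law of $N'$. Thus both partial traces have variance $O(n^{-2}\eta^{-4})$. Put $k_{N}=\E\tau_{n}(\GG\hat N')$ and use $\hat N'\GG=(\hat M+\eta j)\GG-1$. Writing $\approx$ for equality up to $O(n^{-1}\eta^{-C})$, we get
\[
(\hat M+\eta j-g^{-1}k_{N})\,\E\GG\approx1.
\]
Define $y^{*}=M_{1}-g_{1}^{-1}$. By (\ref{apriori}), $y$ obeys the stated bounds, $y^{*}\approx g^{-1}k_{N}-\eta j$, and $g_{l}\approx(M_{l}-y^{*})^{-1}$.

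Apply the same argument to $U^{*}XU=U^{*}MU-N$, with $k_{M}=\E\tau_{n}(\GG\hat M)$. It gives a point $x\approx g^{-1}k_{M}+\eta j$ with $g\approx\int(x-\zeta)^{-1}d\nu_{n}$. Since $k_{M}-k_{N}+g\eta j=1$, we have
\[
x-y^{*}\approx g^{-1}+\eta j,
\]
and (\ref{approx}) follows from (\ref{T}).

Choose the exponent $c$ so small that all errors are below $\eta/2$. If $|g|\to\infty$ along a sequence, then $\eta\to0$, $n\to\infty$, $x$ stays bounded, and $x-y^{*}\to0$. A subsequence then contradicts Lemma~\ref{L2}. So $g$ is bounded, and its $j$-component is $-n^{-1}\E\tr\eta Q$.
\end{proof}

For the smallest singular value we compare the determinant with its gradient. This comparison is used in \cite{Han} for matrices with independent entries.

\begin{lemma}\label{L5}
If $X$ is almost surely invertible, then $\|X^{-1}\|\le n^{C}$ with probability tending to one.
\end{lemma}

\begin{proof}
Put $R=X^{-1}$. The Lie algebra has an orthogonal basis of at most $n^{2}$ matrices $K$ with eigenvalues in $\{0,\pm i\}$. When $U$ is replaced by $e^{tK}U$, $\det X$ becomes a trigonometric polynomial in $t$ of degree at most $2n$. Its logarithmic derivative is bounded by $2n+\sum|e^{it}-w_{k}|^{-1}$, a sum over at most $4n$ roots. The square root of this bound has mean $O(n)$ over $t$. At $t=0$ the logarithmic derivative is $-\tr K[N',R]$. By Haar invariance,
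\[
\E\,\bigl|\tr K[N',R]\bigr|^{1/2}\le Cn.
\]
The commutator $[N',R]$ lies in the complexified Lie algebra, since for $\beta=1,4$ both $N'$ and $R$ are fixed by $\sharp$. Markov's inequality now gives $\|[N',R]\|\le n^{8}$ with probability tending to one.

Next we show that, with probability tending to one,
\begin{equation}
\|(M-w)v\|+\|(N'-w)v\|\ge c\|v\|\label{angle}
\end{equation}
for all $v$ and all eigenvalues $w$ of $N$. By separation and compactness there is $\delta>0$ such that, for large $n$, every disc of radius $2\delta$ has $(\nu_{n}+\nu'_{n})$-mass at most $1-\delta$. Let $\Pi,\Pi'$ be the spectral projections of $M,N'$ for one such disc. The range of $\Pi'$ is distributed as the column span of a Gaussian matrix $Z$ over the relevant field. The nonzero rows of $(1-\Pi)Z$ outnumber its columns by a fixed multiple of $n$. By the usual bounds for rectangular Gaussian matrices, its least singular value is at least $c\sqrt n$ and $\|Z\|\le C\sqrt n$, with probability tending to one. Then $\|(1-\Pi)\Pi'v\|\ge c\|\Pi'v\|$, whence $\|(1-\Pi)v\|+\|(1-\Pi')v\|\ge c\|v\|$. This gives (\ref{angle}) for $w$ within $\delta$ of the center of the disc. Finitely many discs suffice.

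Finally let $e$ be a unit eigenvector of $N'$ with eigenvalue $w$, and let $v=Re$. Then
\[
(N'-w)v=[N',R]e,\qquad(M-w)v=e+[N',R]e.
\]
So (\ref{angle}) gives $\|Re\|\le Cn^{8}$ for every $e$ in an orthonormal basis.
\end{proof}

By Lemma~\ref{L4}, the expected fraction of singular values of $X$ below $\eta$ is $O(\eta)$ for $\eta\ge n^{-c}$. On the event of Lemma~\ref{L5}, the singular values below $\epsilon$ therefore contribute $O(\epsilon|\log\epsilon|+n^{-c}\log n)$ in expectation to $n^{-1}\log|\det X|$. Asymptotic freeness handles the others. Thus, if $X$ is almost surely invertible,
\begin{equation}
n^{-1}\log|\det X|\longrightarrow\tau\log|X_{\infty}|\quad\mbox{in probability}.\label{logdet}
\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}]
A change of variables turns the product into a difference. For $z\ne0$ let $\mu_{z}$ be the law of $m=z/a$ on $\hat\C$. Choose $p\notin\R\cup z\R$ and set $M=A(pA-z)^{-1}$ and $N=(p-B)^{-1}$. These matrices are bounded, their limit laws are $\gamma_{p}\mu_{z}$ and $\gamma_{p}\nu$, and
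\begin{equation}
X=(pA-z)^{-1}\,(z-AUBU^{*})\,(p-UBU^{*})^{-1}.\label{change}
\end{equation}
For $z\notin\R$ the measures $\nu$ and $\mu_{z}$ have no common atom, so they are separated. By Fubini's theorem, $X$ is almost surely invertible for almost every $z$. Eqs.~(\ref{logdet}) and (\ref{change}), with the multiplicativity of the Fuglede--Kadison determinant $\exp\tau\log|\cdot|$, give
\[
n^{-1}\log|\det(z-AUBU^{*})|\longrightarrow L(z)
\]
in probability for almost every $z$. The eigenvalues are bounded, so the left sides are uniformly bounded in $L^{2}_{\rm loc}$. They therefore converge in $L^{1}_{\rm loc}$ in probability. Taking Laplacians finishes the proof.
\end{proof}

Comment: Eq.~(\ref{logdet}) applied to $z-M$ shows in the same way that the eigenvalue distribution of $M+UNU^{*}$ tends to its Brown measure, for bounded complex diagonal $M,N$ whose limit laws are not point masses. This includes $A+iUBU^{*}$.

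\section*{Distribution of the Non-Real Eigenvalues}

From now on we assume (\ref{H}). Then $\nu,\mu_{z}$ are separated for every $z\ne0$, and at least one of $\mu,\nu$ has three or more points in its support. A \emph{stable pair at $z$} means one for $T=T_{\nu}$ and $T'=T_{\mu_{z}}$.

\subsection*{The Gradient of $L$}

Let $z$ range over a small disc not containing $0$, on which one $p$ can be used. By (\ref{change}),
\[
L_{\eta}(z)=\tfrac12\tau\log(X_{\infty}^{*}X_{\infty}+\eta^{2})+\tau\log|pa-z|+\tau\log|p-b|
\]
decreases to $L(z)$ as $\eta\to0$. Fix $z$ and $\eta$, let $n\to\infty$ along a subsequence in Lemma~\ref{L4}, and apply $\gamma_{p}^{-1}$. We obtain $x,y\in\HH$ with
\begin{equation}
\gamma_{p}y=\gamma_{p}Tx+\eta j,\qquad\gamma_{p}x=\gamma_{p}T'y+\eta j.\label{reg}
\end{equation}
Applying $2\partial_{z}$ to the first term of $L_{\eta}$ gives the limit of $n^{-1}\sum_{l}(\partial_{z}M_{l})[g_{l}]_{\C}$. So (\ref{approx}), (\ref{cov}) and (\ref{T}) give
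\begin{align*}
2z\partial_{z}L_{\eta}&=\int\left(\frac{m}{(p-m)^{2}}\bigl[(\gamma_{p}m-\gamma_{p}y^{*})^{-1}\bigr]_{\C}+\frac{m}{m-p}\right)d\mu_{z}(m)\\
&=\Bigl[\int m(m-y^{*})^{-1}d\mu_{z}(m)\Bigr]_{\C}=[S(T'y,y)]_{\C},
\end{align*}
where the integrands equal $1$ at $m=\infty$.

Adding $\eta j$ is nonexpanding. So (\ref{reg}) says that $(x,y)$ is stable for two maps that tend to $T,T'$ as $\eta\to0$. By Lemma~\ref{L3} and compactness, if $z_{k}\to z$ and $\eta_{k}\to0$, then $2z\partial_{z}L_{\eta_{k}}$ is bounded at the points $z_{k}$, and each limit point is $[S(x,y)]_{\C}$ for a stable pair at $z$. In particular stable pairs exist, and $L$ is locally Lipschitz on $\C\setminus\{0\}$.

\subsection*{Interior Pairs}

The function $H_{\mu}(\omega)=1/G_{\mu}(\omega)-\omega$ maps the upper half-plane to itself and is bounded near infinity. The equation $\omega G_{\mu}(\omega)=s$ says that $\omega$ is a fixed point of $\frac{s}{1-s}H_{\mu}$, which is not the identity. By the Schwarz lemma $\omega_{\mu}(s)$ is unique, and the derivative $\kappa$ of this map at $\omega_{\mu}(s)$ satisfies $|\kappa|\le1$ and $\kappa\ne1$. Hence $I$ is open, and implicit differentiation gives
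\[
\frac{d}{ds}\log\left(\sqrt{\frac{1-s}{s}}\;\omega_{\mu}(s)\right)=\frac{1}{2s(1-s)}\,\frac{1+\kappa}{1-\kappa}.
\]
The real part is nonnegative. It vanishes only if $H_{\mu}$ is a M\"obius map, that is, only if $\mu$ is supported on two points. The same holds for $\nu$, so $r'>0$ on $I$.

Let $x,y\in\HH$ and put $q=z(y^{*})^{-1}$, a non-real quaternion. We have $m(m-y^{*})^{-1}=q(q-a)^{-1}$. So the equations $y=Tx$ and $x=T'y$ are equivalent to
\begin{equation}
qG_{\mu}(q)=S(x,y)=xG_{\nu}(x).\label{quat}
\end{equation}

Suppose that they hold and that $z\notin\R$. By (\ref{T}), the vector $x-y^{*}$ lies in the real span of $1,x$, and also in the real span of $z,y^{*}$. Both planes then contain $x$ and $y^{*}$. They are distinct, since they meet $\C$ in different lines. So $y^{*}$ is a negative multiple of $x$. Consequently $s=S(x,y)$ is real, $0<s<1$, and
\[
z=\frac{s-1}{s}\,qx .
\]
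A non-real quaternion generates a copy of $\C$. Thus (\ref{quat}) says that $s\in I$, and that $q$ and $x$ have the moduli and real parts of $\omega_{\mu}(s)$ and $\omega_{\nu}(s)$. In terms of Euclidean angles this is
\begin{equation}
|z|=r(s),\qquad|x|=|\omega_{\nu}(s)|,\qquad\angle(x,1)=\phi_{\nu}(s),\qquad\angle(x,-z)=\phi_{\mu}(s).\label{triangle}
\end{equation}
Conversely, (\ref{triangle}) and $y^{*}=\frac{s-1}{s}x$ imply (\ref{quat}).

Let $\theta=\arg z$. The directions of $1$, $-z$ and $x$ must form a nondegenerate spherical triangle with sides $\pi-|\theta|$, $\phi_{\mu}$ and $\phi_{\nu}$. Such an $x\in\HH$ exists exactly when $(s,\theta)\in\mathcal{D}$, and it is then unique. We conclude that a non-real $z$ has an interior stable pair exactly when it lies in the open set
\[
\Omega=\{r(s)e^{i\theta}:(s,\theta)\in\mathcal{D}\}.
\]

Since $r'>0$, the map $T'T$ has at most countably many fixed points in $\HH$. By Lemma~\ref{L3}, the stable pair at each non-real $z$ is therefore unique, and it depends continuously on $z$. So $L$ is $C^{1}$ off the real axis. In the coordinates $z=e^{\ell+i\theta}$,
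\begin{equation}
s(z):=S(x,y)=2z\partial_{z}L=\partial_{\ell}L-i\partial_{\theta}L.\label{grad}
\end{equation}
Uniqueness also shows that $\mathcal{D}\to\Omega$ is injective. On $\Omega$ the function $s$ is real and $r(s)=|z|$. Hence
\[
2\pi\,d\Lambda=\partial_{\ell}s\,d\ell\,d\theta=ds\,d\theta\quad\mbox{on }\Omega,
\]
which is the first measure in Theorem~\ref{T2}.

\subsection*{Boundary Pairs}

Now let $z\notin\Omega\cup\R$, so that $x,y\in\hat\C$ and $s=x/(x-y)$. If $s\ne0,1$, then $x$ and $q=z/y$ are finite and nonzero. Eq.~(\ref{psi}) then says that (\ref{rule}) holds with $\omega_{1}=q$ and $\omega_{2}=x$, the integrals converging absolutely. We write $\|a\|_{2}^{2}=\tau(a^{*}a)$.

\begin{lemma}\label{L6}
(a) The function $s$ is holomorphic where $\Im s\ne0$.

(b) For each $t\in\C\setminus\{0,1\}$, the set $\{z\notin\Omega\cup\R:s(z)=t\}$ has length zero.

(c) If $s=1$ on an uncountable subset of $\C\setminus\R$, then $\tau(a)=\tau(b)=0$, and $|z|\ge\|a\|_{2}\|b\|_{2}$ on that subset.
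\end{lemma}

\begin{proof}
(a) Here $q$ and $x$ are non-real. Outside a relatively closed countable set of $z$, they are not critical points of $\omega G_{\mu}$ and $\omega G_{\nu}$. Near such a point, (\ref{rule}) makes $z$ a holomorphic function of $s$. A continuous right inverse of a holomorphic function is holomorphic. The countable set is removable by continuity.

(b) The function $G_{\nu}(\omega)-t/\omega$ is not identically zero and is of bounded type in each half-plane. It has countably many non-real zeros. By the boundary uniqueness theorem, its vertical limit vanishes only on a null subset of $\R$. This restricts $x$, and the same holds for $q$. They are not both real. So $z=\frac{t-1}{t}qx$ lies in countably many null subsets of lines.

(c) The value $s=1$ means that $x=\infty$ or $y=0$. If $x=\infty$, then (\ref{psi}) gives $y=\tau(b)$ and $\tau\bigl(a(z-\tau(b)a)^{-1}\bigr)=0$. This can hold for uncountably many $z$ only if $\tau(a)=\tau(b)=0$. If $y=0$, then $z/x=\tau(a)$, and the same argument applies with $a,b$ exchanged. When both means vanish, either case forces $(x,y)=(\infty,0)$. The inequality is then (\ref{psi}) with $\psi(\zeta)=\zeta$.
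\end{proof}

By (a), $\Lambda$ vanishes where $\Im s\ne0$. It remains to show that it does not charge
\[
\Gamma=\{z\notin\Omega\cup\R:\Im s(z)=0\},
\]
which may be an irregular set. Write $s=u+iv$ and use the coordinates $(\ell,\theta)$. The function $v$ is continuous, and harmonic where it is nonzero. So its positive and negative parts are subharmonic and locally bounded. Hence $v\in W^{1,2}_{\rm loc}$, and $\nabla v=0$ almost everywhere on $\{v=0\}$. By (\ref{grad}),
\[
\partial_{\theta}u=-\partial_{\ell}v,\qquad\partial_{\ell}u=2\pi\Lambda+\partial_{\theta}v.
\]
Thus $u$ is continuous and of locally bounded variation. The coarea formula for such functions \cite{EG} and Lemma~\ref{L6}(b) give
\[
2\pi\Lambda(\Gamma)=(\partial_{\ell}u)(\Gamma)\le\int_{\R}\mathrm{length}\bigl(\Gamma\cap\{u=t\}\bigr)\,dt=0.
\]
This determines $\Lambda$ off the real axis.

\section*{Distribution of the Real Eigenvalues}

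Replacing $A$ by $-A$ exchanges the two half-axes, so we take $z=t>0$. Both $T$ and $T'$ now preserve each half-plane in $\HH$ bounded by $\R$, and they act in the same way on all of them. Identify the vertical one, $\mathcal{P}=\R+\R_{>0}j$, with the upper half-plane. On it $T'T$ is the holomorphic map
\[
\omega\mapsto-t/H_{\mu}\bigl(-t/H_{\nu}(\omega)\bigr).
\]
This is not the identity, because $H_{\mu}$ and $H_{\nu}$ are not both M\"obius maps. So it has at most one fixed point. By (\ref{quat}), its fixed points correspond to the solutions of (\ref{rule}) used to define $\rho$.

If there is a fixed point $\omega$, the fixed points in $\HH$ form the semicircle obtained by rotating $\omega$ about $\R$. By Lemma~\ref{L3}(b), every stable pair has $x$ in the closure of this semicircle. Then $S=xG_{\nu}(x)$ is a rotation of $\omega G_{\nu}(\omega)$ about $\R$. If there is no fixed point, the stable pair is unique. By symmetry under reflection in $\mathcal{P}$, it lies in $\R\cup\{\infty\}$, and $S$ is real.

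In both cases there is exactly one stable pair in $\overline{\mathcal{P}}$. Let $v_{0}(t)$ be the $j$-component of $S$ at that pair, so that $|v_{0}(t)|=\pi t\rho(t)$. By Lemma~\ref{L3}(a), $v_{0}$ is continuous in $(t,\mu)$ as long as (\ref{H}) holds, and
\begin{equation}
\limsup_{z\to t,\ z\notin\R}|\Im s(z)|\le|v_{0}(t)|.\label{limsup}
\end{equation}

\subsection*{Upper Bound}

Test $\Lambda$ against $f(\ell)\max(1-|\theta|/\epsilon,0)$, where $f\ge0$ is smooth with compact support. Since $L$ is locally Lipschitz, one integration by parts gives
\[
2\pi\int_{\R_{>0}}f(\log t)\,d\Lambda(t)\le O(\epsilon)+\frac{1}{\epsilon}\iint_{|\theta|<\epsilon}f(\ell)\,|\Im s|\,d\ell\,d\theta .
\]
Letting $\epsilon\to0$ and using (\ref{limsup}), we find that $\Lambda\le\rho(t)\,dt$ on $\R_{>0}$.

\subsection*{Lower Bound}Real eigenvalues are forced by changes of inertia. Consider the Hermitian matrix
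\[
Y(t)=\left[\begin{array}{cc}A&\sqrt t\\ \sqrt t&UBU^{*}\end{array}\right],
\]
which has the same nullity as $t-AUBU^{*}$. The number of eigenvalues of $AUBU^{*}$ in $[t_{1},t_{2}]$ is at least the absolute difference between the numbers of negative eigenvalues of $Y(t_{1})$ and $Y(t_{2})$.

By the last bound of Lemma~\ref{L4} and (\ref{change}), $t-ab$ has no kernel. So the limiting operator of $Y(t)$ has none. The number of negative eigenvalues of $Y(t)$, divided by $n$, therefore tends in probability to a limit $\iota(t)$. For the same reason $\iota(t)$ is continuous under norm perturbations of $a$. We claim that
\begin{equation}
\iota(t_{1})-\iota(t_{2})=\int_{t_{1}}^{t_{2}}\frac{v_{0}(t)}{\pi t}\,dt.\label{inertia}
\end{equation}
We may replace $a$ by $a+\epsilon(1_{a\ge0}-1_{a<0})$, which preserves (\ref{H}), and then let $\epsilon\to0$ on both sides. So it is enough to treat invertible $a$.

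By Schur complements, $\iota(t)$ then differs by a constant from
\[
-\frac{1}{\pi}\lim_{\eta\to0}\Im\tau\log(m-b+i\eta),\qquad m=t/a.
\]
The derivative of $\tau\log(m-b+i\eta)$ in $t$ is $t^{-1}\tau\bigl(m(m-b+i\eta)^{-1}\bigr)$. Apply Lemma~\ref{L4} with $M=tA^{-1}$ and $N=B$, choosing uniformly invertible matrices $A$. Now $X$ is Hermitian, $j$ plays the role of $i$, and $x,y\in\mathcal{P}$. As in the computation of the gradient, the last trace equals $S(T'y,y)$. Its imaginary part tends boundedly to $v_{0}(t)$ on $[t_{1},t_{2}]$ as $\eta\to0$, by Lemma~\ref{L3}. This proves (\ref{inertia}).

Apply (\ref{inertia}) to a fine partition of $J$. Since $v_{0}$ is continuous, the fraction of eigenvalues in $J$ is at least $\int_{J}\rho-o(1)$ in probability. Since $J$ is closed in $\C$, Theorem~\ref{T1} bounds this fraction above by $\Lambda(J)+o(1)$, and we showed that $\Lambda(J)\le\int_{J}\rho$. This identifies the second measure in Theorem~\ref{T2} and proves its last sentence.

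\subsection*{The Origin}

Let $\lambda_{0}=\Lambda(\{0\})$. We may choose $A$ and $B$ with limiting fractions $\mu(\{0\})$ and $\nu(\{0\})$ of zero entries. Theorem~\ref{T1} then gives $\lambda_{0}\ge\max(\mu(\{0\}),\nu(\{0\}))$. If $\lambda_{0}=1$, then $s\equiv1$, which Lemma~\ref{L6}(c) excludes. So we need only show that $0<\lambda_{0}<1$ forces $\lambda_{0}=\mu(\{0\})$ or $\lambda_{0}=\nu(\{0\})$.

We have $s(z)=\int z(z-w)^{-1}d\Lambda(w)$ almost everywhere. By dominated convergence, the mean of $|s-\lambda_{0}|$ over $|z|<\epsilon$ tends to zero with $\epsilon$. Choose non-real $z\to0$ along which $s\to\lambda_{0}$. The variables
\[
\xi=x(x-b)^{-1},\qquad\xi'=q(q-a)^{-1}
\]
have mean $s$, and $\Var\xi\,\Var\xi'\le|s|^{2}|1-s|^{2}$. For interior pairs both variances equal $s(1-s)$ by (\ref{height}). For boundary pairs we use (\ref{psi}), since $\psi=(\zeta-y)/(\zeta-x)$ gives $\xi=s-s\psi(b)$ and $\xi'=s+(1-s)/\psi(m)$.

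Neither variance tends to zero along a subsequence. Indeed, if $\Var\xi\to0$, then $bx^{-1}=1-\xi^{-1}$ tends to a nonzero constant in $\nu$-probability, which makes $\nu$ a point mass. So both variances are bounded. Since $|q||x|=|zs|/|1-s|\to0$, either $x$ or $q$ tends to zero along a subsequence. If $x\to0$, then $\xi\to1_{b=0}$ pointwise while staying bounded in $L^{2}(\nu)$, so $\lambda_{0}=\nu(\{0\})$. If $q\to0$, then likewise $\lambda_{0}=\mu(\{0\})$. The proof of Theorem~\ref{T2} is complete. \qed

\section*{Limit of the Condition Number}

Assume the hypotheses of Theorem~\ref{T3}. We first show that the spectrum of $ab$ equals $\supp\Lambda$. It always contains $\supp\Lambda$, and here it does not contain $0$. We use the following result of Haagerup and Larsen \cite[Proposition 4.1]{HL}: if $e_{1},e_{2}$ are $*$-free and have trace zero, then $e_{1}e_{2}$ has spectral radius $\|e_{1}\|_{2}\|e_{2}\|_{2}$.

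Let $z_{0}\ne0$ lie outside $\supp\Lambda$, and let $O$ be a small open disc about it. Then $s=2z\partial_{z}L$ is holomorphic on $O$. No $z\in O$ has an interior stable pair. For non-real $z$ such a pair would put $z$ in $\Omega$. For real $z$ it would give either $\rho(z)>0$, or a solution of (\ref{rule}) with $s\in I$, which puts $z$ in $\overline{\Omega}$. So the stable pair $(x,y)$ is unique, lies on the boundary, and is continuous on $O$.

Suppose first that $s$ is constant on $O$. By Lemma~\ref{L6}(b) its value is $0$ or $1$. If it is $1$, Lemma~\ref{L6}(c) shows that $a,b$ have trace zero and $|z_{0}|>\|a\|_{2}\|b\|_{2}$. Then $z_{0}-ab$ is invertible. The value $0$ reduces to this case on replacing $a,b,z$ by their inverses, which replaces $x,y$ by their inverses and $s$ by $1-s$.

Suppose now that $s$ is not constant. The proof of Lemma~\ref{L6}(a) shows that $x$ and $q=z/y$ are holomorphic off $\R$ and the analytic arcs $\{\Im s=0\}$. By continuity and Morera's theorem they are meromorphic on $O$. By (\ref{rule}) they are not constant, so they are open maps.

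By (\ref{psi}), $\int|x-t|^{-2}d\nu(t)$ is finite at every finite value taken by $x$. But this integral is infinite for $\nu$-almost every $x$, since at such points $\nu([x-\epsilon,x+\epsilon])/\epsilon$ stays bounded below as $\epsilon\to0$. Hence the open set $x(O)$ avoids $\supp\nu$. Likewise $q(O)$ avoids $\supp\mu$.

Choose the maps $\psi_{z}$ of Lemma~\ref{L3}(c) to depend holomorphically on $z$ near $z_{0}$. Then
\[
e_{1}=\psi_{z}(b),\qquad e_{2}=\frac{1}{\psi_{z}}(z/a)
\]
are bounded, $*$-free and of trace zero, and they depend holomorphically on $z$. The functions $\log\|e_{1}\|_{2}$ and $\log\|e_{2}\|_{2}$ are subharmonic, and their sum is at most $0$ by (\ref{psi}).

If the sum vanished at $z_{0}$, both functions would be harmonic. Each of $e_{1},e_{2}$ would then be a scalar function times a fixed vector of $L^{2}$. A M\"obius map is determined by three values, and one of $\mu,\nu$ has at least three support points. So $x$ or $q$ would be constant, a contradiction. Therefore $1-e_{1}e_{2}$ is invertible at $z_{0}$. If $\psi_{z_{0}}(\zeta)=(c_{1}\zeta+c_{2})/(c_{3}\zeta+c_{4})$ and $m=z_{0}/a$, then
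\[
1-e_{1}e_{2}=(c_{1}c_{4}-c_{2}c_{3})\,(c_{3}b+c_{4})^{-1}(m-b)(c_{1}m+c_{2})^{-1}.
\]
So $z_{0}-ab=a(m-b)$ is invertible, as required.

Lastly we return to matrices. Collins and Male \cite{CM} proved that if deterministic matrices converge strongly, meaning that normalized traces and norms of all polynomials converge, then so does the family obtained by adjoining a Haar unitary. Reordering the diagonals does not change the law of the spectrum. Order them so that the pairs $(A_{ll},B_{ll})$ have limit law $\mu\otimes\nu$. Since there are no outliers, $(A,B)$ then converges strongly.

It follows that the least singular value of $z-AUBU^{*}$ has a positive limit for each $z\notin\supp\Lambda$. It is $1$-Lipschitz in $z$. So, with probability tending to one, all eigenvalues lie in any given neighborhood of $\supp\Lambda$. By Theorem~\ref{T1} there are eigenvalues near every point of $\supp\Lambda$. This proves the Hausdorff convergence. The limit of $\sigma$ follows because $0\notin\supp\Lambda$. \qed

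\section*{Special Cases}

If $\nu$ is supported on $[0,\infty)$, then $\omega G_{\nu}(\omega)$ is never real in the upper half-plane. So $I$ is empty and the limit is the usual free multiplicative convolution. This is the large $n$ form of the setting of \cite{ME}.

If $\mu$ and $\nu$ are symmetric, then $\phi_{\mu}=\phi_{\nu}=\pi/2$ and every non-real direction is allowed. We recover the rotation invariant law of \cite{HL}. Under the hypotheses of Theorem~\ref{T3}, the spectral radius formula gives
\[
\sigma\longrightarrow\|a\|_{2}\,\|a^{-1}\|_{2}\,\|b\|_{2}\,\|b^{-1}\|_{2}.
\]

For the semicircle law with variance $1$ and mean $\alpha$ we have $\omega G=1+\alpha G+G^{2}$. This gives $|\omega(s)|=s/\sqrt{1-s}$ and $\cos\phi(s)=-\alpha/(2\sqrt{1-s})$. For two such laws with means $\alpha_{1},\alpha_{2}$ we get $r(s)=s$. The non-real eigenvalues have density $1/(2\pi|z|)$ on the region
\[
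4(1-|z|)\sin^{2}\theta>\alpha_{1}^{2}+\alpha_{2}^{2}+2\alpha_{1}\alpha_{2}\cos\theta,\qquad\theta=\arg z.
\]
In particular, for $\alpha_{2}=0$, integration shows that the real axis carries mass $|\mu(\R_{>0})-\mu(\R_{<0})|$.

If $\mu$ is supported on $\pm1$ with mean $\alpha\in(-1,1)$, and $\nu$ is the centered semicircle law, then $r(s)=\sqrt s$ and $\cos\phi_{\mu}=-\alpha/(2\sqrt{s(1-s)})$. The non-real eigenvalues have constant density $1/\pi$ on
\[
4(\Im z)^{2}\,(1-|z|^{2})>\alpha^{2},
\]
as predicted by Feinberg and Riser \cite{FR}.

\section*{Future Work}

We treated only $\beta=1,2,4$, where $U$ is an actual matrix. We have not evaluated $\Lambda$ when (\ref{H}) fails, in which case atoms can appear away from the origin. The fluctuations of $\sigma$ and of the number of real eigenvalues, where the three values of $\beta$ should differ, also remain to be found.

\end{document}
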